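# Limits of Constrained Multi-stage Convex Relaxation for Sparse Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2010) proposed multi-stage convex relaxation in a penalized and a constrained form. He proved that, when the nonzero coefficients are large, the penalized form improves the Lasso error $\sigma\sqrt{k\ln d/n}$ to the oracle error $\sigma\sqrt{k/n}$ in $O(\ln\ln d)$ stages. We show that this guarantee does not extend to the constrained form. For concave regularizers with finite slope at zero, Gaussian noise, and sparsity $k$ between a constant and $d^{1/4}$, we prove two lower bounds.

- If the regularizer is unbounded, there is a nearly orthonormal problem on which no stage improves the Lasso rate.
- For every regularizer, there is an orthonormal problem on which none of the first $k/2$ stages improves the Lasso rate.

Both hold simultaneously for all constraint levels, and for all nondecreasing sequences of levels. The targets have arbitrarily large nonzero coefficients, of widely different sizes. We also show that the bounded capped-$L_1$ constraint attains the oracle error for large coefficients in $O(k)$ stages, under a restricted isometry condition of order $(k+\ln d)\ln d$. In this setting, the constrained method therefore needs a bounded regularizer, and its optimal worst-case number of stages is $\Theta(k)$.

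**Keywords:** sparsity, non-convex constraints, multi-stage convex relaxation, lower bounds

## 1. Introduction

A regularizer can be added to the loss as a penalty, or it can be required to stay within a budget. For convex problems the two choices give essentially the same family of solutions. Multi-stage convex relaxation replaces a non-convex problem by a sequence of convex ones, so one may expect the choice to be harmless there as well.

Zhang (2010) derives both versions of the method from concave duality, but analyzes only the penalized one. The constrained version, given in Section 2.4 of that paper, is attractive because the budget has a direct meaning. For capped-$L_1$, it is roughly the number of features times the cap. We ask whether this version also removes the bias of the Lasso.

The difficulty is that reaching the target can cost much more than representing it. The budget must be large enough for the intermediate iterates, which may contain wrong features and which pay the full $L_1$ price for every new feature. Once the large coefficients are fitted, the excess budget is released and is spent on noise. We construct problems on which every budget is either too small to approach the target or so large that the constraint eventually has no effect.

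With an unbounded regularizer, a constant number of wrong features can release an arbitrarily large excess, and no number of stages helps. With capped-$L_1$, the excess can be kept small enough for the oracle rate. The method then behaves like a greedy algorithm and needs order $k$ stages.

Section 2 describes the procedure. Section 3 states the results and compares them with earlier work. The proofs are in the appendices.

## 2. Constrained Multi-stage Convex Relaxation

### 2.1 Sparse Learning Formulation

We observe $y=X\bar w+\varepsilon$, where $X\in\mathbb R^{n\times d}$ is fixed and $\bar w$ is sparse. A *regularizer* is a function
$$g(x)=\int_0^x g'(t)\,dt,$$
where $g':[0,\infty)\to[0,1]$ is non-increasing and $g'(0)=1$. This is the normalization of Zhang (2010, Theorem 2). We write $g'(\infty)$ for the limiting slope.

The smoothed $L_p$ and smoothed log regularizers have $g'(x)=(1+x/\alpha)^{p-1}$ with $0\le p<1$. They are unbounded and satisfy $g'(\infty)=0$. Capped-$L_1$ has $g'(x)=I(x\le\alpha)$ and is bounded.

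With $G(w)=\sum_j g(|w_j|)$, the constrained problem is
$$\min_w\ \frac1n\|Xw-y\|_2^2\quad\text{subject to}\quad G(w)\le A .$$

### 2.2 The Procedure

Linearizing $g$ at a vector $w'$ gives the convex upper bound
$$G(w\mid w')=\sum_j\Big[g(|w'_j|)+g'(|w'_j|)\,(|w_j|-|w'_j|)\Big]\ \ge\ G(w).$$
The procedure starts from $\hat w^{(0)}=0$ and computes
$$\hat w^{(\ell)}\in\arg\min\Big\{\|Xw-y\|_2^2:\ G(w\mid \hat w^{(\ell-1)})\le A_\ell\Big\},\qquad \ell=1,2,\dots\tag{1}$$
Ties may be broken arbitrarily. When $A_\ell\equiv A$, this is the constrained algorithm of Zhang (2010) with relaxation to $L_1$. Its first stage is the constrained Lasso.

Our lower bounds allow any *budget schedule*, meaning any sequence $0\le A_1\le A_2\le\cdots$. They hold for all schedules on a single event. The schedule and the stopping stage may therefore be chosen with full knowledge of $y$ and $\bar w$.

## 3. Constrained Relaxation for Sparse Regularization

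### 3.1 Lower Bounds

Our examples attach a few features to an arbitrary regression problem.

**Definition 1** *A base problem consists of a matrix $Z_0\in\mathbb R^{n_0\times d_0}$ and a target $\bar w_{\rm base}$. Its padding by $U\in\mathbb R^{p\times p}$ and $u\in\mathbb R^p$ has $n=n_0+p$ observations, with*
$$X=\sqrt n\begin{pmatrix}U&0\\0&Z_0\end{pmatrix},\qquad \bar w=(u,\bar w_{\rm base}).$$
*The noise may have any distribution that does not depend on $u$. Write $w=(w_{\rm pad},w_{\rm base})$, and let $y_0$ consist of the last $n_0$ entries of $y/\sqrt n$. A base Lasso solution is a minimizer of $\frac12\|Z_0w-y_0\|_2^2+\mu\|w\|_1$ for some $\mu\ge0$.*

The base problem may have $d_0\gg n_0$. Padding by a nearly orthogonal $U$ preserves restricted isometry. Our main result says that a constant number of such features disables the procedure.

**Theorem 2** *For every $\delta\in(0,1/2]$ there are an integer $p$, a constant $c_0>0$ and a matrix $U\in\mathbb R^{p\times p}$, with all eigenvalues of $U^\top U$ in $[1-\delta,1+\delta]$, for which the following holds.*

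*Let $g$ be unbounded with $g'(\infty)\le c_0$. Fix a base problem, a noise distribution, and $B,\eta>0$. Then there is $u\in\mathbb R^p$, with nonzero entries at least $B$, such that with probability at least $1-\eta$, every budget schedule has a stage $t\in\{1,2,\dots,\infty\}$ satisfying:*

1. *$\hat w^{(\ell)}_{\rm base}=0$ for all $\ell<t$;*
2. *$\hat w^{(t)}_{\rm base}$ is a base Lasso solution, if $t<\infty$;*
3. *$\hat w^{(\ell)}$ is an unconstrained least squares solution for all $\ell>t$.*

Thus, when run indefinitely, the procedure either discards every base feature or applies no regularization at all. Early stopping recovers at most a Lasso solution.

The next result covers all regularizers, including bounded ones. Each additional orthonormal feature delays any departure from the Lasso by one stage.

**Theorem 3** *Let $g$ be any regularizer, let $L\ge1$, and let $U$ be the $L\times L$ identity. Fix a base problem, a noise distribution, and $B,\eta>0$. Then there is $u\in[B,\infty)^L$ such that, with probability at least $1-\eta$, the vector $\hat w^{(\ell)}_{\rm base}$ is a base Lasso solution for every budget schedule and every $\ell\le L+1$.*

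An orthonormal base problem turns these statements into error bounds.

**Corollary 4** *For every $\delta\in(0,1/2]$ there are $c,k_0>0$ with the following property. Let $k_0\le k\le d^{1/4}$, $n\ge d$, and $\varepsilon\sim N(0,\sigma^2I)$. Consider the inequality*
$$\|\hat w^{(\ell)}-\bar w\|_2\ \ge\ c\,\sigma\sqrt{k\ln d/n}.\tag{2}$$

*(a) There is a design, with all eigenvalues of $X^\top X/n$ in $[1-\delta,1+\delta]$, such that the following holds for every unbounded $g$ and every $B>0$. For some target with $k$ nonzero entries, each at least $B$, with probability at least $0.99$, inequality (2) holds for all budget schedules and all $\ell\ge1$.*

*(b) There is a design with $X^\top X/n=I$ such that the following holds for every $g$ and every $B>0$. For some target with $k$ nonzero entries, each at least $B$, with probability at least $0.99$, inequality (2) holds for all budget schedules and all $1\le\ell\le k/2$.*

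For $\delta\le1/3$, these designs meet the sparse eigenvalue condition of Zhang (2010, Theorem 2). That theorem uses a penalty level $\lambda$ and a threshold $\theta$, both of order $\sigma\sqrt{\ln d/n}$, and assumes $g'(\theta)\ge0.9$. At a fixed confidence level, it bounds the error of the penalized method by a constant times
$$\sigma\sqrt{k/n}+\lambda\Big(\sum_{j:\bar w_j\ne0}g'(|\bar w_j|-\theta)^2\Big)^{1/2}+0.7^\ell\lambda\sqrt k .$$
If $g'(\infty)=0$ and $B$ is large, this is $O(\sigma\sqrt{k/n})$ after $O(\ln\ln d)$ stages. Corollary 4 therefore separates the two methods on the same data and with the same regularizer.

### 3.2 A Matching Upper Bound

Corollary 4 leaves one possibility open: a bounded regularizer run for order $k$ stages. This possibility does occur. Let $\rho_-(s)$ and $\rho_+(s)$ be the smallest and largest values of $\|Xw\|_2^2/n$ over unit vectors with at most $s$ nonzero entries.

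**Theorem 5** *There are absolute constants $C_0,C_1,C_2,C,d_*$ with the following property. Let $d\ge d_*$, $1\le k\le d^{1/4}$, and $\varepsilon\sim N(0,\sigma^2I)$. Assume that*
$$0.9\le\rho_-(s)\le\rho_+(s)\le1.1,\qquad s=\lceil C_2(k+\ln d)\ln d\rceil .$$
*Let $\alpha=C_1\sigma\sqrt{\ln d/n}$, and suppose that $\bar w$ has at most $k$ nonzero entries, each of magnitude at least $2\alpha$. Run (1) with $g(x)=\min(x,\alpha)$ and the constant budget $A=C_0k\alpha$. Then with probability at least $0.9$,*
$$\|\hat w^{(\ell)}-\bar w\|_2\le C\sigma\sqrt{k/n}\qquad\text{for all }\ell\ge Ck .$$

The theorem allows $d\gg n$, and the number of stages does not depend on the sizes of the coefficients. The examples of Corollary 4 satisfy its assumptions when $\delta\le0.1$, $B\ge2\alpha$ and $d\ge d_*$. Hence unboundedness cannot be removed from part (a), and the number of stages in part (b) is optimal up to a constant factor.

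Earlier statistical guarantees for these iterations concern the penalized form. They include support recovery in $O(\ln k)$ stages (Zhang, 2013) and guarantees for inexactly solved stages (Fan et al., 2018). Loh and Wainwright (2015) control all stationary points of suitable penalized problems.

For the constrained form, Shen et al. (2013) prove selection guarantees for the global minimizer under a capped-$L_1$ constraint, and compute with a difference-of-convex iteration of type (1). Boob et al. (2020) study a proximal variant with increasing budgets and prove convergence to KKT points.

The closest negative result that we know is due to Barber and Ha (2018). They compare constraints with penalties for gradient methods, and argue from the presence of bad stationary points that a non-convex constraint requires a good initialization. Bad stationary points do not by themselves show that a particular algorithm reaches one. Theorem 2 follows the actual trajectory from the prescribed start, for every budget and on a design arbitrarily close to orthonormal.

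Two ingredients have known antecedents. The suboptimality of soft thresholding, used in Corollary 4, is noted by Zhang (2010) and studied in much greater generality by Bellec (2018). The first half of the proof of Theorem 5 is inspired by the analysis of orthogonal matching pursuit in Zhang (2011). Our counting argument is different, because a stage of (1) can add many features and can delete correct ones.

## 4. Discussion

Every penalized iterate solves a subproblem of the form (1) for some budget. With unrestricted, data-dependent budgets, the constrained method can therefore reproduce the penalized one. Our lower bounds show that, on the examples above, such a sequence of budgets must decrease at some point. Fixing the Lagrange multiplier makes this adjustment automatically, while tuning a single budget, or increasing it gradually, cannot.

The lower bounds concern the iteration (1) started at zero, rather than the global constrained minimizer or other algorithms. They use targets whose coefficients differ greatly in size. The penalized guarantee and Theorem 5 both cover such targets, but we do not know the worst case when all nonzero coefficients are comparable.

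Theorem 5 treats only capped-$L_1$ among the bounded regularizers. It also assumes Gaussian noise and a higher order of restricted isometry than the penalized theory needs. Whether these two assumptions can be weakened remains open. We have not optimized any constants.

## Appendix A. Proofs of the Lower Bounds

In both appendices we put $Z=X/\sqrt n$, $\xi=\varepsilon/\sqrt n$ and $\tau=\sigma/\sqrt n$. We rescale $y$ so that $y=Z\bar w+\xi$, and write $f(w)=\frac12\|Zw-y\|_2^2$.

**Lemma 6** *Fix a stage $\ell$. Let $w=\hat w^{(\ell)}$, $v_j=g'(|\hat w_j^{(\ell-1)}|)$ and $\gamma=Z^\top(y-Zw)$.*

*(i) We have $G(w)\le A_\ell$, $f(w)\le f(\hat w^{(\ell-1)})$, and $v_j|w_j|\le A_\ell$ for all $j$.*

*(ii) There is $\mu\ge0$ such that $|\gamma_j|\le\mu v_j$ for all $j$, and $\gamma_j=\mu v_j\operatorname{sgn}(w_j)$ whenever $w_j\ne0$. If $\mu>0$, the constraint is tight.*

*(iii) If $Z$ is block diagonal, the residual of each block has norm at most that of the block's response.*

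**Proof** We have $G(w\mid w)=G(w)\le G(w\mid\hat w^{(\ell-1)})\le A_\ell\le A_{\ell+1}$. Each iterate is thus feasible at the next stage, and $f$ does not increase. By concavity, the $j$-th term of $G(w\mid\hat w^{(\ell-1)})$ is at least $v_j|w_j|\ge0$. This proves (i).

Part (ii) is the KKT condition, which is necessary because the constraint is polyhedral. It implies that $w$ minimizes $f(w)+\mu\sum_jv_j|w_j|$. This objective separates over the blocks, and comparing each block with zero gives (iii). ∎

We say that coordinate $j$ *enters* at stage $\ell$ if $\hat w_j^{(\ell-1)}=0\ne\hat w_j^{(\ell)}$. In that case $v_j=1$ and $\mu=|\gamma_j|$.

For a padded problem, let $\tilde w_{\rm base}=Z_0^+y_0$, which is a least squares solution of the base problem. Choose $R>0$ so that, with probability at least $1-\eta$,
$$\max\big\{\|\xi_{\rm pad}\|_2,\ \|y_0\|_2,\ \|Z_0^\top y_0\|_\infty,\ \|\tilde w_{\rm base}\|_1\big\}\le R.\tag{3}$$
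This event does not depend on $u$. Theorems 2 and 3 are proved deterministically on it.

**Lemma 7** *Assume (3), and let the eigenvalues of $U^\top U$ lie in $[1/2,3/2]$. Let $t$ be the first stage with $\hat w^{(t)}_{\rm base}\ne0$, and suppose that $t<\infty$. Then $\hat w^{(t)}_{\rm base}$ is a base Lasso solution, the multiplier at stage $t$ satisfies $\mu\le R$, and $\|\hat w^{(t)}_{\rm pad}-u\|_2\le4\sqrt pR$. If in addition*
$$A_t\ge G(u)+11pR,\tag{4}$$
*then every later iterate is an unconstrained least squares solution.*

**Proof** Let $w=\hat w^{(t)}$. All base weights equal one at stage $t$, so $w_{\rm base}$ is a base Lasso solution with parameter $\mu$. Since it is nonzero, $\mu\le\|Z_0^\top y_0\|_\infty\le R$.

Put $\tilde u=u+U^{-1}\xi_{\rm pad}$, so that $\|\tilde u-u\|_2\le2R$. From $\gamma_{\rm pad}=U^\top U(\tilde u-w_{\rm pad})$ we get $\|\tilde u-w_{\rm pad}\|_2\le2\sqrt pR$. This gives the distance bound.

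If $\mu=0$, then $w$ minimizes $f$, and so do all later iterates by Lemma 6(i). If $\mu>0$, comparing Lasso objectives gives $\|w_{\rm base}\|_1\le\|\tilde w_{\rm base}\|_1\le R$. The least squares solution $\tilde w=(\tilde u,\tilde w_{\rm base})$ then satisfies $\|\tilde w-w\|_1\le2(p+1)R$. Since $0\le g'\le1$,
$$G(\tilde w\mid w)\le G(\tilde w)+2\|\tilde w-w\|_1\le G(u)+2\sqrt pR+R+4(p+1)R\le G(u)+11pR .$$
Under (4), $\tilde w$ is feasible at stage $t+1$. That stage and all later ones therefore minimize $f$. ∎

### A.1 Proof of Theorem 2

By Lemma 7, it suffices to construct $U$ and $u$ so that $t<\infty$ implies (4).

The construction makes the algorithm select $m$ false features before one particular true feature. Together, the false features cost more than that true feature. A separate group of true features keeps the multiplier small enough that the false ones cannot be removed in the meantime.

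**The design.** Let $m=\lceil(24/\delta)^2\rceil$, $b=6/m$, and $a_j=2^j$ for $1\le j\le m$. The *core* consists of the following coordinates, listed with their normalized targets:

- $m$ groups $(w_{j1},\dots,w_{jm})$, where each entry of group $j$ has target $a_j$;
- $m$ false features $x_1,\dots,x_m$, each with target $0$;
- one hidden feature $z$, with target $1$.

On the core, $U$ leaves $w_{ji}$ and $z$ unchanged and replaces $x_j$ by
$$x_j+\frac2m\sum_{i=1}^m w_{ji}+bz .$$
Let $\Gamma\ge a_m$ be the Euclidean norm of the image of the normalized core target. Put
$$\Lambda=32\Gamma/b,\qquad N=\lceil(24\Gamma\Lambda^2/b)^2\rceil .$$
Add a *reservoir* of $N$ coordinates with normalized target $8\Gamma$, on which $U$ is the identity.

The spectral norm of $U-I$ is at most $2/\sqrt m+b\sqrt m=8/\sqrt m\le\delta/3$, which gives the eigenvalue bounds. The dimension $p=m^2+m+1+N$ depends only on $\delta$.

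**The scale.** Let $u$ be $M$ times the normalized target. Let $\kappa\in(0,1)$ be a sufficiently small constant depending only on $\delta$, and put $c_0=\kappa/(32p\Gamma)$.

There are arbitrarily large $M$ such that
$$g'(bM/2)\le\Lambda^2g'(16\Gamma M).\tag{5}$$
Otherwise $g'(\Lambda x)<\Lambda^{-2}g'(x)$ for all large $x$, so $g'$ would be integrable and $g$ would be bounded.

Concavity gives $G(u)\le8p\Gamma g(M)$. Also $g(M)\to\infty$ and $g(M)/M\to g'(\infty)\le c_0$. We can therefore choose $M\ge B$ satisfying (5) and
$$R\le\kappa M,\qquad g(M)\ge11pR,\qquad G(u)+11pR\le\kappa M .$$

Suppose that $t<\infty$ and that (4) fails. Then $A_\ell\le\kappa M$ for all $\ell\le t$. We consider only these stages, and divide the iterates, responses, gradients and multipliers by $M$. In the new units,
$$v_j|w_j|\le\kappa\quad\text{for every coordinate }j.\tag{6}$$
Below, constants in $O(\cdot)$ depend only on $\delta$ and not on $\kappa$. The symbol $\approx$ means equality up to $O(\sqrt\kappa)$.

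Define
$$s_j=\frac2m\sum_i(a_j-w_{ji})+b(1-z)-x_j .$$
Up to noise terms of size $O(\kappa)$, the core entries of $\gamma$ are
$$\gamma_{x_j}=s_j,\qquad\gamma_{ji}=a_j-w_{ji}+\frac2ms_j,\qquad\gamma_z=1-z+b\sum_js_j .\tag{7}$$
By Lemma 6(iii), the core residual always has norm at most $2\Gamma$. Every core entry of $\gamma$ is thus at most $3\Gamma$ in magnitude.

Call a stage an *entry stage* if some core coordinate enters. At such a stage $\mu\le3\Gamma$, so (6) gives $|w_j\gamma_j|\le3\Gamma\kappa$ for every coordinate. Consequently,
$$\text{at an entry stage, each coordinate satisfies }w_j\approx0\text{ or }\gamma_j\approx0.\tag{8}$$
A reservoir coordinate with $w_j\approx0$ would have $\gamma_j\approx8\Gamma$, which exceeds $\mu$. Hence all reservoir coordinates are $\approx8\Gamma$ at every entry stage.

Lemma 7 shows that $z=1+O(\kappa)$ at stage $t$. Let $t_z\le t$ be the first stage with $z\ne0$. By (6), $|z|\le\kappa$ at all stages up to and including $t_z$.

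**Step 1: large coordinates have small gradients.** Let $t_0$ be the first entry stage. At that stage the total squared residual is at most $4\Gamma^2+O(\kappa)\le9\Gamma^2$. The same bound holds afterwards, because $f$ does not increase. From stage $t_0$ on, every reservoir coordinate therefore lies in $(0,16\Gamma]$.

At a stage $\ell>t_0$, each reservoir residual has magnitude $\mu v_j\ge\mu g'(16\Gamma M)$. Thus $\sqrt N\mu g'(16\Gamma M)\le3\Gamma$. By (5), any coordinate whose previous value had magnitude at least $b/2$ satisfies
$$|\gamma_j|\le\mu g'(bM/2)\le3\Gamma\Lambda^2/\sqrt N\le b/8 .\tag{9}$$

**Step 2: false features appear and persist.** For $1\le j\le m$, let $t_j$ be the first stage at which group $j$ is nonzero. We claim that if $t_j\le t_z$, then $x_j\ge b/2$ at all stages from $t_j$ through $t_z$.

Stage $t_j$ is an entry stage, and $|w_{ji}|\le\kappa$ for all $i$ by (6). Hence $s_j\approx2a_j+b-x_j$. If $x_j\approx0$, the entering coordinate gives
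$$\mu\approx a_j+\tfrac2m(2a_j+b)\le1.1a_j,$$
whereas $\mu\ge\gamma_{x_j}\approx2a_j+b$. This is impossible. So (8) gives $s_j\approx0$, and $x_j\approx2a_j+b$.

Now let $t_j<\ell\le t_z$, and assume the claim at stage $\ell-1$. By (9), $|s_j|\le b/8+O(\kappa)$. For each $i$, either $w_{ji}\le0$ or $\gamma_{ji}\ge0$. In both cases,
$$a_j-w_{ji}\ge-\tfrac2m|s_j|-O(\kappa).$$
The definition of $s_j$ now gives
$$x_j\ge b-(1+4/m)|s_j|-O(\kappa)\ge b/2,$$
which proves the claim.

**Step 3: the hidden feature enters last.** Consider the entry stage $t_z$, at which $\mu=|\gamma_z|$. If $t_j\le t_z$, Step 2 and (8) give $s_j\approx0$. If $t_j>t_z$, group $j$ is zero, and (8) gives $s_j\approx0$ or $s_j\approx2a_j+b$.

Suppose that some group has $t_j>t_z$, and take the largest such $j$. Then (7) yields both
$$\mu\ge\gamma_{j1}\ge a_j-O(\sqrt\kappa)$$
and
$$\mu=|\gamma_z|\le1+3b\sum_{i\le j}a_i+O(\sqrt\kappa)\le1+6ba_j+O(\sqrt\kappa).$$
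These are incompatible, since $a_j\ge2$ and $6b<0.1$.

Therefore $x_j\ge b/2$ and $s_j\approx0$ for all $j$. It follows that $\mu\approx1$ and $\gamma_{ji}\approx a_j-w_{ji}$. Since $a_j\ge2$, the alternative $w_{ji}\approx0$ in (8) is excluded. Thus $w_{ji}\approx a_j$ for all $i,j$.

**Step 4: the cost of that stage.** At stage $t_z$, every group or reservoir coordinate is at least $1-O(\sqrt\kappa)$ times its target, and every false feature is at least $b/2$. Concavity gives $g(\vartheta x)\ge\vartheta g(x)$ for $\vartheta\in[0,1]$. Returning to the original units,
$$A_t\ge G(\hat w^{(t_z)})\ge(1-O(\sqrt\kappa))\big(G(u)-g(M)\big)+\frac{mb}2g(M).$$
Here $mb/2=3$ and $G(u)\le8p\Gamma g(M)$. For small $\kappa$ we obtain
$$A_t\ge G(u)+g(M)\ge G(u)+11pR .$$
This contradicts the assumed failure of (4). ∎

### A.2 Proof of Theorem 3

If $g'(\infty)=1$, all weights equal one and the claim follows from Lemma 6(ii). Otherwise $x-g(x)\to\infty$. Set $u_{L+1}=0$, and choose $u_L,\dots,u_1\ge B$ in that order so that
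$$u_i-g(u_i)\ge11LR+L(u_{i+1}+2R).\tag{10}$$
In particular, $u_1>\dots>u_L$.

Let $t$ be as in Lemma 7. Zero and the least squares solutions are base Lasso solutions. The theorem therefore holds if $t\ge L+1$, or if (4) holds. It remains to derive (4) when $t\le L$.

For $1\le i\le L+1$, let $t_i$ be the first stage at which the base block, or some padding coordinate of index at least $i$, is nonzero. Then
$$1\le t_1\le\dots\le t_{L+1}=t\le L,$$
so $t_i=t_{i+1}$ for some $i\le L$.

At that stage, either a base coordinate or a padding coordinate of index greater than $i$ enters. In the first case $\mu\le R$ by Lemma 7. In the second, the entering coordinate is its response soft-thresholded at $\mu$, so $\mu\le u_{i+1}+R$. In both cases every padding coordinate is within $\beta=u_{i+1}+2R$ of its target.

Coordinate $i$ was zero at the previous stage, so it contributes at least $u_i-\beta$ to the linearized constraint. Every other padding coordinate $j$ contributes at least $g(u_j)-\beta$. By (10),
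$$A_t\ge A_{t_i}\ge G(u)+u_i-g(u_i)-L\beta\ge G(u)+11LR .$$
This is (4) with $p=L$. ∎

### A.3 Proof of Corollary 4

We may assume $B\ge h$, where $h=\frac12\tau\sqrt{\ln d}$. Let $Z_0$ be an identity matrix, with zero rows appended if $n>d$.

For (a), use the matrix $U$ of Theorem 2, and take $k_0\ge2p$. Use the vector $u$ of that theorem if $g'(\infty)\le c_0$, and use $u=0$ otherwise. For (b), use Theorem 3 with $L=\lfloor k/2\rfloor$. In both cases take $\eta=0.005$. Complete the target to $k$ nonzero entries with base entries equal to $B$. There are at least $k/2$ of these.

Under (3), at every stage in question the base coordinates are their responses soft-thresholded at levels in $[c_0\mu,\mu]$, for some $\mu\ge0$. Indeed, when Theorem 2 or 3 applies, all the levels are equal. In the remaining case all weights lie in $[c_0,1]$, and Lemma 6(ii) applies.

For large $k_0$, binomial tail bounds show that both of the following hold with probability at least $0.995$:

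- At least $k$ zero entries of the base target have noise $|\xi_j|\ge2h$. The expected number is of order $\sqrt{d/\ln d}$, while $k\le d^{1/4}$.
- At least $k/8$ nonzero entries of the base target have noise $\xi_j\le0$.

If $\mu\le h$, each coordinate of the first kind has error at least $h$. If $\mu>h$, each coordinate of the second kind has error at least $\min(B,c_0h)=c_0h$. The total error is therefore at least $c_0h\sqrt{k/8}$. ∎

## Appendix B. Proof of Theorem 5

Let $S$ be the support of $\bar w$, and put
$$\zeta=Z^\top\xi,\qquad\lambda=2\tau\sqrt{\ln d},\qquad\nu=\tau\sqrt k,\qquad s_0=\lceil k\ln d\rceil .$$
We take $C_0=1200$ and write $K=C_0k$, so that $A=K\alpha$. The constants $C_1$, $C_2$ and $d_*$ are chosen sufficiently large, in that order. The letter $C$ denotes absolute constants that may change from line to line.

The first lemma says that many noise correlations lie just above a common level. This is why the excess budget causes little $L_2$ error.

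**Lemma 8** *There is $\mu_0>0$ such that, with probability at least $0.9$,*
$$\|\zeta\|_\infty\le\lambda,\qquad\|\zeta_S\|_2\le C\nu,\qquad\sum_j(|\zeta_j|-\mu_0)_+^2\le C\nu^2,\qquad\#\{j:\zeta_j>\mu_0\}\ge s_0 .$$

**Proof** The first two bounds follow from a union bound and Markov's inequality.

Choose $\mu_0$ so that the probabilities $\pi_j=\Pr(\zeta_j>\mu_0)$ sum to $2s_0$. Put $t_j=\mu_0/(\tau\|Z_j\|_2)$, where $Z_j$ is column $j$. The average of the $\pi_j$ lies between $d^{-1}$ and $d^{-3/4+o(1)}$, and any two values of $t_j^2$ differ by a factor of at most $11/9$. For large $d$, it follows that
$$1.2\ln d\le t_j^2\le2.5\ln d,\qquad\pi_j\le d^{-0.6}.$$
The overshoot of a standard normal variable above $t_j$ is stochastically dominated by an exponential variable with mean $1/t_j$. Therefore
$$\mathbf E\sum_j(|\zeta_j|-\mu_0)_+^2\le\sum_j4.4\,\tau^2\pi_j/t_j^2\le C\nu^2 ,$$
and Markov's inequality gives the third bound.

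For the last bound, we use the normal comparison argument of Berman (1964). Let $r_{ij}$ be the correlation of $\zeta_i$ and $\zeta_j$, so $|r_{ij}|\le1/9$ for $i\ne j$. By the identity of Plackett (1954), the covariance of the two exceedance indicators equals $\int_0^{r_{ij}}\phi_r(t_i,t_j)\,dr$. Here $\phi_r$ is the standard bivariate normal density with correlation $r$. We have
$$\phi_r(t_i,t_j)\le Ce^{-(1-|r|)(t_i^2+t_j^2)/2},\qquad e^{-t_j^2/2}\le Ct_j\pi_j .$$
The covariance is thus at most
$$C|r_{ij}|(\ln d)\,d^{2.5|r_{ij}|}\pi_i\pi_j .$$

Fix $i$. The $s-1$ indices $j\ne i$ with largest $|r_{ij}|$ contribute at most $Cs(\ln d)d^{2.5/9-0.6}\pi_i=o(\pi_i)$, because $s\le d^{1/4+o(1)}$. By the eigenvalue assumption, their squared correlations sum to at most $1/81$. Every other index therefore has $|r_{ij}|\le1/(\sqrt{C_2}\ln d)$.

The number of exceedances has mean $2s_0$ and variance at most $4s_0+CC_2^{-1/2}s_0^2$. Since $s_0\ge\ln d$, Chebyshev's inequality proves the last bound. Each of the four failure probabilities can be made at most $0.025$. ∎

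We work on this event from now on. Note that it implies $\mu_0\le\lambda$. Define
$$e_\ell=\|\hat w^{(\ell)}-\bar w\|_2,\qquad D=\lambda A\ge\nu^2,\qquad E_\ell=2f(\hat w^{(\ell)})-2f(\bar w)+8D .$$
The sequence $E_\ell$ is non-increasing.

**Lemma 9** *For every $\ell\ge0$, the vector $\Delta=\hat w^{(\ell)}-\bar w$ satisfies*
$$\big|\|Z\Delta\|_2-e_\ell\big|\le0.1e_\ell+\nu,\qquad|\zeta^\top\Delta|\le0.01e_\ell^2+2D .$$
*Consequently,*
$$\|Z\Delta\|_2^2\ge0.6e_\ell^2-3\nu^2,\qquad\tfrac12e_\ell^2+D\le E_\ell\le2e_\ell^2+15D .$$

**Proof** Since $G(\hat w^{(\ell)})\le K\alpha$, the set $I=S\cup\{j:|\hat w_j^{(\ell)}|>\alpha\}$ has at most $2K$ elements, and $\|\Delta_{I^c}\|_1\le A$.

We use the block decomposition of Candès et al. (2006). Sort $\Delta_{I^c}$ by decreasing magnitude, and split it into blocks of size $s'=\lfloor s/2\rfloor\ge2K$. The $L_2$ norms of all blocks after the first sum to at most $A/\sqrt{s'}$. Applying the eigenvalue assumption to each of them, and to the union of $I$ with the first block, gives
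$$\big|\|Z\Delta\|_2-e_\ell\big|\le0.1e_\ell+3A/\sqrt{s'} .$$
The last term is at most $\nu$ when $C_2$ is large.

Next, provided that $\alpha\ge50\lambda$,
$$|\zeta^\top\Delta|\le\lambda(\sqrt{2K}e_\ell+A)\le0.01e_\ell^2+50K\lambda^2+D\le0.01e_\ell^2+2D .$$
Squaring the first bound gives $0.6e_\ell^2-3\nu^2\le\|Z\Delta\|_2^2\le1.9e_\ell^2+3\nu^2$. The bounds on $E_\ell$ follow from $E_\ell=\|Z\Delta\|_2^2-2\zeta^\top\Delta+8D$. ∎

At stage $\ell$, write
$$F_\ell=\{j:|\hat w_j^{(\ell-1)}|>\alpha\},\qquad H_\ell=S\setminus F_\ell .$$
The constraint in (1) is then $\|w_{F_\ell^c}\|_1\le\alpha(K-|F_\ell|)$. For $j\in H_\ell$ we have $|\hat w_j^{(\ell-1)}|\le|\bar w_j|/2$, so
$$\|\bar w_{H_\ell}\|_2^2\le4e_{\ell-1}^2\le8E_{\ell-1}.\tag{11}$$

**Lemma 10** *We have $E_\ell\le1000D$ for all $\ell>530k$.*

**Proof** Call a stage $\ell\ge1$ *early* if $E_\ell>1000D$. The early stages form an initial segment. We bound the total number of features that they add to the unconstrained set, and then show that each adds at least one.

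Fix an early stage, and drop the index $\ell$ from $w,e,F,H$. Lemma 9 gives $e^2\ge E_\ell/3$ and $e^2\ge490D$. Since $\gamma=\zeta-Z^\top Z\Delta$, it also gives
$$-\gamma^\top\Delta\ge e^2/2,\qquad\|\gamma_I\|_2\le2e\quad\text{whenever }|I|\le K.\tag{12}$$
By Lemma 6(ii), $\gamma_F=0$ and $\gamma_jw_j\ge0$ for all $j$. Hence
$$e^2/2\le\sum_{j\in H}\gamma_j(\bar w_j-w_j).$$

Number the support so that $|\bar w_1|\le|\bar w_2|\le\cdots$, and put $P_i=\sum_{j\le i}\bar w_j^2$. Let $H'=\{j\in H:P_j>e^2/64\}$. Then $\|\bar w_{H\setminus H'}\|_2\le e/8$. By (12), the indices in $H\setminus H'$ contribute at most $e^2/4$ to the last sum. Those in $H'$ contribute at most $\mu\sqrt{|H'|}\,e$. Therefore
$$e^2\le16\mu^2|H'|.\tag{13}$$
In particular, $\mu>0$ and $H'$ is nonempty.

Let $J_\ell=F_{\ell+1}\setminus F_\ell$. On this set $|\gamma_j|=\mu$. Its coordinates are unconstrained at the next stage, so $w+\gamma_{J_\ell}/1.1$ is feasible there. Since $|J_\ell|\le K$, evaluating $f$ at this point gives
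$$E_\ell-E_{\ell+1}\ge|J_\ell|\mu^2/1.1 .$$
With $\theta_\ell=1-E_{\ell+1}/E_\ell$, inequality (13) now yields
$$|J_\ell|\le53\,\theta_\ell|H'|.\tag{14}$$

Let $i_0$ be the first index with $P_{i_0}>e^2/64$. Because the coefficients are sorted, the $|H'|$ consecutive indices starting at $i_0$ have total squared magnitude at most $\|\bar w_{H'}\|_2^2$. By (11), each of these indices $i$ satisfies $P_i\le e^2/64+8E_{\ell-1}\le9E_{\ell-1}$. Thus
$$|H'|\le\#\{i\in S:\ E_\ell/192<P_i\le9E_{\ell-1}\}.\tag{15}$$

Fix $i$, and sum $\theta_\ell$ over the stages at which $i$ is counted in (15). For stages with $E_{\ell+1}\ge P_i/9$, the bound $\theta_\ell\le\ln(E_\ell/E_{\ell+1})$ telescopes to at most $\ln(192\cdot9)<8$. Any other such stage satisfies $E_{\ell+1}<P_i/9\le E_{\ell-1}$. There are at most two of these, and each contributes at most one. Combining this with (14) and (15), we obtain
$$\sum_{\ell\text{ early}}|J_\ell|\le530k.\tag{16}$$

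Since $F_1=\emptyset$, it follows that $|F_\ell|\le530k\le K/2$ at every early stage. Suppose that such a stage has $J_\ell=\emptyset$. The constraint is tight because $\mu>0$, so $\|w_{F^c}\|_1\ge K\alpha/2$. All entries of $w_{F^c}$ have magnitude at most $\alpha$. At least $K/2$ of them are therefore nonzero, and these have $|\gamma_j|=\mu$. Now (12) and (13) give
$$K\mu^2/2\le4e^2\le64k\mu^2,$$
which contradicts $K=1200k$. Every early stage thus has $|J_\ell|\ge1$, and (16) proves the lemma. ∎

### B.1 Completion of the Proof

By Lemmas 9 and 10, every $\ell>530k$ satisfies $e_\ell^2\le2000\lambda A$. This is at most $k\alpha^2$ when $C_1$ is large.

Fix $\ell>530k+1$, and abbreviate $w,e,F,H$ as before. Let $h_\ell=|F\setminus S|+|H|$. Each index counted by $h_\ell$ had error at least $\alpha$ at the previous stage, so
$$h_\ell\le e_{\ell-1}^2/\alpha^2\le k.\tag{17}$$
Hence $|F|\le2k$, and (11) gives $\|\bar w_H\|_1\le2k\alpha$. The budget left after paying for the target,
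$$r=\alpha(K-|F|)-\|\bar w_H\|_1,$$
therefore lies in $[0,A]$.

Let $z\in\mathbb R^d$ equal $r/s_0$ on $s_0$ indices with $\zeta_j>\mu_0$, and zero elsewhere. Then $\bar w+z$ is feasible at stage $\ell$, and
$$\zeta^\top z\ge\mu_0r,\qquad\|Zz\|_2^2\le1.1A^2/s_0\le C\nu^2 .$$
The inequality $f(w)\le f(\bar w+z)$ gives
$$\tfrac12\|Z\Delta\|_2^2\le\zeta^\top\Delta-\mu_0r+C\nu^2.\tag{18}$$

By Lemma 8 and Cauchy–Schwarz, $\zeta^\top\Delta\le C\nu e+\mu_0\|w_{S^c}\|_1$. Feasibility of $w$ gives
$$\|w_{S^c}\|_1=\|w_{F\setminus S}\|_1+\|w_{F^c}\|_1-\|w_H\|_1\le r+\|\Delta_{(F\setminus S)\cup H}\|_1\le r+\sqrt{h_\ell}\,e .$$
When these two bounds are substituted into (18), the terms $\mu_0r$ cancel. Lemma 9 and $\mu_0\le\lambda$ then yield
$$0.3e^2\le(C\nu+\lambda\sqrt{h_\ell})e+C\nu^2 .$$
Thus, for an absolute constant $C'$,
$$e_\ell^2\le23\lambda^2h_\ell+C'\nu^2.\tag{19}$$

Since $\alpha\ge50\lambda$, inequalities (17) and (19) imply $h_{\ell+1}\le h_\ell/2+C'\nu^2/\alpha^2$. After $\lceil\log_2(2k)\rceil$ further stages, and at all later ones,
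$$h_\ell\le\tfrac12+2C'\nu^2/\alpha^2 .$$
As $h_\ell$ is a nonnegative integer, this implies $h_\ell\le4C'\nu^2/\alpha^2$. Substituting into (19) gives $e_\ell\le C\nu=C\sigma\sqrt{k/n}$ for all $\ell\ge Ck$. ∎
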